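# The round complexity of semidefinite programs with many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of minimizing $\max_j\langle B_j,X\rangle_F$ over positive semidefinite $n\times n$ matrices of unit trace, where $B_1,\dots,B_m$ have operator norm at most one. We count the rounds in which the constraint matrices are multiplied by a block of vectors. With thin blocks, smoothing techniques need about $\varepsilon^{-3/2}$ rounds to reach accuracy $\varepsilon$. We give a randomized algorithm that needs $\mathcal O(\varepsilon^{-5/6}\ln^4(mn/\varepsilon))$ rounds, with a block size polynomial in $1/\varepsilon$ and $\ln(mn)$. We also prove that every randomized algorithm with blocks of $k$ vectors needs $\Omega(\varepsilon^{-5/6})$ rounds, provided that $n\ge(k/\varepsilon)^{C_0}$ and $m\ge C_0\varepsilon^{-10/3}\ln n$ for an absolute constant $C_0$. Both results assume exact arithmetic. The gain concerns the number of rounds, not the total number of operations.

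## 1 Introduction

Semidefinite programs (SDPs) from combinatorial optimization, control and statistics are often too large for a solver to store or factorize an $n\times n$ matrix. What remains affordable is to go through the constraint matrices and multiply them by a thin block of vectors. We call this operation a *round*. Products within a round can be computed in parallel, whereas rounds must follow one another. If the data are streamed, a round is a pass. If they are distributed, it is a synchronization.

Arora and Kale [AK07] solve structured SDPs in a number of iterations proportional to $\varepsilon^{-2}$. Baes and Bürgisser [BB] asked for a weaker dependence on the accuracy with iterations that remain cheap. They reduced a class of SDPs with many constraints to a *generic model*, the problem of our abstract, and solved it in $\tilde{\mathcal O}(1/\varepsilon)$ iterations of Nesterov's smoothing scheme [Nes05, Nes07]. Here $\tilde{\mathcal O}$ hides powers of $\ln(mn/\varepsilon)$.

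Each of these iterations contains a matrix exponential. Baes, Bürgisser and Nemirovski [BBN13] showed that it suffices to apply it to $\tilde{\mathcal O}(1/\varepsilon)$ random vectors. Carmon et al. [CDST19] use a single vector and $\tilde{\mathcal O}(\varepsilon^{-2})$ iterations; see [BDGV26] for a recent development. In these methods the exponent has a norm of order $1/\varepsilon$, so that a Chebyshev or Lanczos approximation takes $\tilde{\mathcal O}(\varepsilon^{-1/2})$ successive products. The best resulting bound that we know of is $\tilde{\mathcal O}(\varepsilon^{-3/2})$ rounds. The known lower bounds for this kind of access come from computing one eigenvalue and have exponent $1/2$ [SER18, BHSW20].

How many rounds does the generic model really require? We show that the exponent is $5/6$.

- Theorem 4.1 gives a randomized algorithm with $\tilde{\mathcal O}(\varepsilon^{-5/6})$ rounds. Its blocks have a size polynomial in $1/\varepsilon$ and $\ln(mn)$, and its memory is nearly linear in $m+n$ for fixed $\varepsilon$. For small $\varepsilon$, and up to logarithmic factors, it uses fewer successive products in total than the smoothing scheme uses matrix exponentials.
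- Theorem 5.1 shows that $\Omega(\varepsilon^{-5/6})$ rounds are necessary, even to estimate the optimal value. It covers all randomized algorithms with blocks of $k$ vectors, when $n\ge(k/\varepsilon)^{C_0}$ and $m\ge C_0\varepsilon^{-10/3}\ln n$.

Both bounds have the form $\varepsilon^{-2/3}\cdot\varepsilon^{-1/6}$. The dual variable makes about $\varepsilon^{-2/3}$ moves of length $\varepsilon^{1/3}$, and each move requires resolving a spectrum at the scale $\varepsilon^{1/3}$.

The first factor is familiar from matrix games. Karmarkar, O'Carroll and Sidford [KOS26] solve them with $\tilde{\mathcal O}(\varepsilon^{-2/3})$ products with the payoff matrix. Kornowski and Shamir [KS24] prove a matching bound for deterministic algorithms, and Wu and Fang [WF26] give lower bounds for randomized ones. Those lower bounds do not apply here, because one round reveals a diagonal instance completely.

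From [KOS26] and from ball acceleration [CJJ+20] we borrow the idea that a local model is either accurate or the iterate has moved far. Restricting an SDP to a subspace is the principle of the spectral bundle method [HR00], and we enlarge the subspace by a randomized range finder [HMT11]. We replace the exponential by a product of resolvents with complex step sizes. Its analysis adapts the complex-analytic argument behind the multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel [SBT17]. Complex steps also appear in a recent analysis of online PCA [OP26]. The lower bound hides a chain of constraints, in the tradition of [Nem94]. It uses known conditioning arguments for random matrices [SER18, CPL+23] and the double sampling argument for nets [HW87].

The polynomial that bounds our block size has a large degree, and we do not improve the operation counts of [BBN13, CDST19]. The lower bound concerns access through products, not arbitrary streaming algorithms.

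Section 2 defines the problem and the access model. Section 3 studies products of resolvents. The algorithm is in Section 4, and the lower bound in Section 5.

## 2 The generic model

### 2.1 A semidefinite optimization problem

We write $\mathcal S_n$ for the real symmetric $n\times n$ matrices, $\Delta_m$ for the standard simplex, and $\Delta_n^M:=\{X\succeq0:\operatorname{Tr}X=1\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. For $B_1,\dots,B_m\in\mathcal S_n$ and $u\in\mathbb R^m$, let $B(u):=\sum_ju_jB_j$. We assume $m\ge2$.

The generic model is
$$\phi^*:=\min_{X\in\Delta_n^M}\phi(X)=\max_{u\in\Delta_m}\lambda_{\min}(B(u)),\qquad \phi(X):=\max_j\langle B_j,X\rangle_F. \tag{2.1}$$
It is *normalized* if $\|B_j\|\le1$ for all $j$. An *$\varepsilon$-solution* is a pair $(X,u)\in\Delta_n^M\times\Delta_m$ with $\phi(X)-\lambda_{\min}(B(u))\le\varepsilon$.

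The problem studied in [BB] is
$$\max\{\langle C,X\rangle_F:\ \langle A_j,X\rangle_F\le1\ \text{for all } j,\ X\succeq0\}, \tag{2.2}$$
where $C=LL^T\succ0$ and some $\bar y\ge0$ with $\sum_j\bar y_jA_j\succeq C$ is known. Let $B_j:=L^{-1}A_jL^{-T}$. By [BB, Section 4], the value of (2.2) is $1/\phi^*\le\|\bar y\|_1$. Moreover, each $X\in\Delta_n^M$ yields the feasible point $L^{-T}XL^{-1}/\phi(X)$, whose objective value is $1/\phi(X)$.

### 2.2 Rounds

In a *round of width $k$*, an algorithm chooses $Y\in\mathbb R^{n\times k}$ and receives $B_1Y,\dots,B_mY$. The choice may depend on random numbers and on all earlier answers. Arithmetic is exact. With width $n$ one round reveals the instance, so we are interested in $k\ll n$.

The lower bound allows unlimited computation and memory. The algorithm needs much less than the full answer. It only uses vectors $B(u)y$ and numbers $y^TB_jy'$, which can be accumulated during one pass over the data.

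### 2.3 Standard facts

**(F1)** [Tro12] Let $\|G_j\|\le1$ and $u\in\Delta_m$. Let $\hat u$ be the empirical distribution of $S$ independent draws from $u$. For some $S=\mathcal O(\zeta^{-2}\ln(n/\vartheta))$, we have $\|G(\hat u)-G(u)\|\le\zeta$ with probability at least $1-\vartheta$.

**(F2)** [KW92] Let $M\in\mathcal S_n$ with $\|M\|\le\tau$ and $\tau\ge1$. With $\mathcal O(\sqrt\tau\ln(n/\vartheta))$ products, the randomized Lanczos method finds a unit vector $v$ such that $v^TMv\ge\lambda_{\max}(M)-1/64$ with probability at least $1-\vartheta$.

**(F3)** [DS01] A GOE matrix in $\mathcal S_n$, with off-diagonal variance 1 and diagonal variance 2, has norm at most $3\sqrt n$ with probability at least $1-2e^{-n/4}$. If $n_0\ge16p$, a standard Gaussian $n_0\times p$ matrix $\Xi$ satisfies $\Xi^T\Xi\succeq(n_0/4)I$ with probability at least $1-e^{-n_0/32}$.

**(F4)** (Warren's theorem, see [Alo95]) If $s\ge q$, then $s$ real polynomials of degree at most $d$ in $q$ variables realize at most $(8eds/q)^q$ sign patterns in $\{-,0,+\}^s$.

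## 3 Products of resolvents

In this section and the next, we fix $\tau\ge10$ and set
$$\zeta:=\frac1{100\tau^3},\qquad r:=\frac1{100\tau},\qquad N:=\lceil\tau^2\ln(2n)\rceil,\qquad \eta:=\frac\zeta N.$$
We call $M\in\mathcal S_n$ *admissible* if its spectrum lies in $[-\tau,1/8]$.

### 3.1 Polynomial approximation

The bound on the positive part of the spectrum lets us approximate $(I-zM)^{-1}$ with a degree of about $\sqrt\tau$. Let $\mathcal H:=\{z\in\mathbb C:\operatorname{Re}z\ge0,\ |z|\le2\}$. The next lemma is proved in the Appendix.

**Lemma 3.1** *There are $d=\mathcal O(\sqrt\tau\ln(1/\eta))$ and polynomials $p_z$, $z\in\mathcal H$, of degree less than $d$ and real for real $z$, such that for all $x\in[-\tau,1/8]$:*

*(a) $|(1-zx)p_z(x)-1|\le\eta$;*

*(b) $z\mapsto p_z(x)$ is analytic near $\mathcal H$, and $p_z(x)=1+zx+\mathcal O(z^2)$ as $z\to0$;*

*(c) $|p_{is}(x)|\le1+s^2/N$ for $s\in[-1,1]$.*

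By (a), if $M$ is admissible and $R:=p_2(M)$, then
$$\|R\|\le3/2,\qquad\|R^{-1}-(I-2M)\|\le5\tau\eta\le\tau\zeta. \tag{3.1}$$

### 3.2 Detecting a large eigenvalue

A *probe* is a pair $(z,y)$, where $z=e^{i\theta}$ with $\theta$ uniform in $[-\pi/2,\pi/2]$, and $y$ is independent and uniform in $\{\pm n^{-1/2}\}^n$.

**Lemma 3.2** *Let $M_1,\dots,M_N$ be fixed admissible matrices with $\lambda:=\lambda_{\max}(\sum_tM_t)\ge2$. Let $U(z):=p_z(M_N)\cdots p_z(M_1)$. With probability at least $1/(12N)$, a probe satisfies*
$$\|U(z)y\|\ge e^{\lambda/2-2}/\sqrt{2n}.$$

**Proof**
Let $v$ be a unit eigenvector of $\sum_tM_t$ for $\lambda$. Put $f(z):=e^{z^2}v^TU(z)v$ and $g:=\max\{\ln|f|,0\}$. The function $g$ is continuous and subharmonic on the right half of the unit disc. By Lemma 3.1(c), it vanishes on $[-i,i]$. On the arc we have $\|p_z(M_t)\|\le\frac87(1+\eta)\le e^{1/2}$, so $g\le1+N/2\le N$ there.

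Let $h$ be the harmonic function on the unit disc that equals $g$ on the right arc and is odd under reflection in the imaginary axis. The maximum principle gives $g\le h$ on the half-disc. By Lemma 3.1(b), $g(x)\ge\lambda x-\mathcal O(x^2)$ as $x\downarrow0$. Hence, by Poisson's formula,
$$\lambda\le\partial_xh(0)=\frac2\pi\int_{-\pi/2}^{\pi/2}g(e^{i\theta})\cos\theta\,d\theta\le2\,\mathbb E\,g(z).$$
As $g\le N$, the event $g(z)>\lambda/2-1$ has probability at least $1/N$. On this event, the row vector $b:=v^TU(z)$ has norm at least $e^{\lambda/2-2}$.

Given $z$, we have $\mathbb E|by|^2=\|b\|^2/n$ and $\mathbb E|by|^4\le3\|b\|^4/n^2$. By the Paley–Zygmund inequality, $|by|^2\ge\|b\|^2/(2n)$ with probability at least $1/12$. ■

## 4 Solving the generic model

We first treat a feasibility problem. Given $G_1,\dots,G_m\in\mathcal S_n$ with $\|G_j\|\le1$, we look for one of the following:
$$X\in\Delta_n^M\ \text{ with }\ \min_j\langle G_j,X\rangle_F\ge-\tau^{-3},\qquad\text{or}\qquad u\in\Delta_m\ \text{ with }\ \lambda_{\max}(G(u))\le9\tau^{-3}. \tag{4.1}$$

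### 4.1 Restriction to a subspace

For a nonzero subspace $V\subseteq\mathbb R^n$, let $\lambda_V(u)$ be the maximum of $v^TG(u)v$ over unit vectors $v\in V$. Let $\mathrm{KL}$ denote the relative entropy, and let $u_V$ be the minimizer on $\Delta_m$ of
$$F_V(u):=\mathrm{KL}(u\,\|\,\mathbf 1/m)+\frac{\ln m}{\zeta}\max\{\lambda_V(u),0\}.$$
All coordinates of $u_V$ are positive.

**Lemma 4.1** *Let $V_1\subseteq\dots\subseteq V_t$ and assume that $\min_{u\in\Delta_m}\lambda_{V_t}(u)\le0$. Then $\lambda_{V_t}(u_{V_t})\le\zeta$ and $\sum_{s=2}^t\mathrm{KL}(u_{V_s}\|u_{V_{s-1}})\le\ln m$.*

**Proof**
The assumption gives $F_{V_t}(u_{V_t})\le\ln m$, which implies the first claim. Since the penalty is convex, optimality of $u_V$ gives $F_V(u)\ge F_V(u_V)+\mathrm{KL}(u\|u_V)$ for all $u$. As $F_{V_s}\ge F_{V_{s-1}}\ge0$, the second claim follows by telescoping. ■

We enlarge $V$ so that it approximately contains the resolvent vectors of all dual points near the current one. Let $M$ be admissible, $R:=p_2(M)$, $u\in\Delta_m$, and let $y\in\mathbb C^n$ be a unit vector. A *word* of length $s$ for $(M,u,y)$ is the random vector
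$$\xi=RG_{j_s}R\cdots RG_{j_1}Ry,$$
where $j_1,\dots,j_s$ are independent draws from $u$. For $h\in\mathbb R^m$, we write $u\circ h$ for the entrywise product and $\|h\|_u^2:=\sum_ju_jh_j^2$.

**Lemma 4.2** *Let $V$ contain the real and imaginary parts of $J$ independent words of length $s$, and let $\Pi$ be the orthogonal projector onto $(V+iV)^\perp$. With probability at least $1-1/(J\alpha^4)$, for all such $V$ and all $h\in\mathbb R^m$,*
$$\|\Pi\,(R\,G(u\circ h))^sRy\|\le\alpha\,(3/2)^{s+1}\|h\|_u^s.$$

**Proof**
By (3.1), $\bar\xi:=(2/3)^{s+1}\xi$ has norm at most one. Let $\Sigma:=\mathbb E\,\bar\xi\bar\xi^*$, and let $\hat\Sigma$ be its empirical version. Since $\mathbb E\|\Sigma-\hat\Sigma\|_F^2\le1/J$, we have $\|\Sigma-\hat\Sigma\|\le\alpha^2$ with the stated probability.

A unit vector $w$ in the range of $\Pi$ satisfies $\hat\Sigma w=0$, and thus $\mathbb E|w^*\bar\xi|^2\le\alpha^2$. Now $(R\,G(u\circ h))^sRy=\mathbb E[h_{j_1}\cdots h_{j_s}\xi]$, and the Cauchy–Schwarz inequality concludes the proof. ■

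### 4.2 The algorithm

Let $\vartheta\in(0,1)$, and let $S$ be as in (F1). We set
$$K:=\lceil12N(SN\ln m+\ln(1/\vartheta))\rceil,\quad q:=\lceil\ln\tau\rceil,\quad\alpha:=\frac1{100\tau^2},\quad J:=\Big\lceil\frac{K(q+1)}{\vartheta\alpha^4}\Big\rceil,$$
and $t_{\max}:=N+2+\lceil10^4\tau^2\ln m\rceil$.

---

**Algorithm 4.1** Subspace scheme with probes

Draw independent probes $(z_i,y_i)$, $i=1,\dots,K$, and set $V:=\operatorname{span}(e_1)$. For $t=1,\dots,t_{\max}$:

1. Set $V_t:=V$ and compute the compressions of $G_1,\dots,G_m$ to $V_t$. Maximize $\min_j\langle G_j,X\rangle_F$ to accuracy $\tau^{-3}$ over the $X\in\Delta_n^M$ with range in $V_t$. If the value found is at least $-\tau^{-3}$, return $X$.
2. Set $u_t:=u_{V_t}$. Let $\hat u_t$ be the empirical distribution of $S$ draws from $u_t$, and set $M_t:=\tau G(\hat u_t)$.
3. Compute $v_t$ by (F2) for $M_t$ and add it to $V$. If $v_t^TM_tv_t>1/16$, go to the next iteration.
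4. If $\|p_{z_i}(M_t)y_i\|\le(1+\tau^{-2})\|y_i\|$ for all $i$, *accept* the iteration and replace each $y_i$ by $p_{z_i}(M_t)y_i$. After $N$ acceptances, return the average of the accepted $\hat u_t$.
5. For each $i\le K$ and $0\le s\le q$, add to $V$ the real and imaginary parts of $J$ words of length $s$ for $(M_t,u_t,y_i/\|y_i\|)$.

---

We call a run *regular* if (F1), (F2) and Lemma 4.2 succeed at each use. This has probability at least $1-3t_{\max}\vartheta$. In a regular run, $M_t$ is admissible whenever Step 4 is reached. If Step 1 does not return, the restricted problem has a negative value, so Lemma 4.1 applies by the minimax theorem.

### 4.3 Short moves are accepted

**Proposition 4.1** *In a regular run, assume that iteration $t\ge2$ reaches Step 2 and that $\mathrm{KL}(u_t\|u_{t-1})\le r^2$. Then iteration $t$ is accepted.*

**Proof**
*The test of Step 3.* By Pinsker's inequality and (F1), $\|M_t-M_{t-1}\|\le\tau(2r+2\zeta)\le0.0202$. By Lemma 4.1 and (F1),
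$$w^*M_tw\le2\tau\zeta\|w\|^2\qquad\text{for all }w\in V_t+iV_t. \tag{4.2}$$
As $v_{t-1}\in V_t$, we get $v_{t-1}^TM_{t-1}v_{t-1}\le0.0204$. So iteration $t-1$ executed Step 5. Also,
$$\lambda_{\max}(M_t)\le0.0204+1/64+0.0202<1/16,$$
so iteration $t$ reaches Step 4.

*Splitting the move.* Let $u:=u_{t-1}$. Write $u_t-u=u\circ h+e$, where $h_j:=\min\{u_{t,j}/u_j-1,\,1\}$ and $e_j:=\max\{u_{t,j}-2u_j,\,0\}$. The standard inequality
$$x\ln x-x+1\ge\frac{3(x-1)^2}{2(x+2)}$$
bounds the left-hand side from below by $\frac38(x-1)^2$ for $x\le2$, and by $\frac38(x-1)$ for $x\ge2$. Hence $\|h\|_u^2+\|e\|_1\le3r^2$.

Put $A:=I-2M_t$, $R:=p_2(M_{t-1})$ and $\Delta:=2\tau G(u\circ h)$. Then $\|\Delta\|\le2\tau\|h\|_u\le1/25$. By (F1) and (3.1),
$$A=R^{-1}-\Delta-E,\qquad\|E\|\le6\tau r^2+5\tau\zeta\le\frac1{100\tau}.$$

*An approximate solution in $V_t$.* Let $y:=y_i/\|y_i\|$ be a current probe vector, and let $\bar w:=\sum_{s=0}^q(R\Delta)^sRy$. Then $\|\bar w\|\le2$ and
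$$(R^{-1}-\Delta)\bar w=y-(\Delta R)^{q+1}y,\qquad\|\Delta R\|\le0.06.$$
Let $w$ be the projection of $\bar w$ onto $V_t+iV_t$. Lemma 4.2 gives $\|w-\bar w\|\le\frac32\alpha\sum_s0.06^s\le2\alpha$. Since $\|A\|\le3\tau$,
$$\|y-Aw\|\le0.06^{q+1}+\frac2{100\tau}+6\tau\alpha\le\frac1{5\tau}.$$
This residual enters only quadratically in the identity
$$y^*A^{-1}y=2\operatorname{Re}(w^*y)-w^*Aw+(y-Aw)^*A^{-1}(y-Aw).$$
By (4.2), the first two terms sum to at most $(1-4\tau\zeta)^{-1}\le1+1/(20\tau^2)$. As $A\succeq\frac78I$, the last term is at most $1/(20\tau^2)$. Thus $y^*A^{-1}y\le1+1/(10\tau^2)$.

*The test of Step 4.* Let $a:=\operatorname{Re}z_i\in[0,1]$. For $x\le1/8$, convexity in $a$ gives
$$|1-z_ix|^{-2}\le(1-2ax)^{-1}\le1-a+a(1-2x)^{-1}.$$
With Lemma 3.1(a), we obtain
$$\|p_{z_i}(M_t)y\|^2\le(1+\eta)^2\Big(1+\frac1{10\tau^2}\Big)\le(1+\tau^{-2})^2.\qquad■$$

**Proposition 4.2** *Algorithm 4.1 solves (4.1) with probability at least $1-(3t_{\max}+1)\vartheta$.*

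**Proof**
Consider a regular run. By Lemma 4.1, at most $r^{-2}\ln m$ iterations have $\mathrm{KL}(u_t\|u_{t-1})>r^2$. By Proposition 4.1, the algorithm therefore returns within $t_{\max}$ iterations. An output of Step 1 is correct by construction.

The accepted matrices depend on the probes, so we use a union bound. There are at most $m^{SN}$ sequences of $N$ empirical distributions. Fix one whose matrices are admissible and have $\lambda\ge2$. The probability that none of the $K$ initial probes satisfies the conclusion of Lemma 3.2 is at most $e^{-K/(12N)}\le\vartheta m^{-SN}$. So, except with probability $\vartheta$, every such sequence is detected by some probe.

For the accepted sequence, Step 4 ensures that all probe vectors end with norm at most $e^{N/\tau^2}$. Hence
$$\lambda\le2N/\tau^2+4+\ln(2n)\le9N/\tau^2,$$
which also holds if $\lambda<2$. The output $\bar u$ satisfies $\lambda_{\max}(G(\bar u))=\lambda/(\tau N)\le9\tau^{-3}$. ■

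### 4.4 Number of rounds and complexity

We write $\ell:=\ln(mn/\varepsilon)$, and $\mathrm{nnz}$ for the total number of nonzero entries of the $B_j$.

**Theorem 4.1** *Let $0<\varepsilon<1/2$. There is a randomized algorithm that, with probability at least $2/3$, returns an $\varepsilon$-solution $(X,u)$ of the normalized generic model, with $X$ in factored form, and the value $\phi(X)$. It uses*
$$\mathcal O(\varepsilon^{-5/6}\ell^4)\ \text{ rounds of width }\ (\ell/\varepsilon)^{\mathcal O(1)}.$$
*It performs $(\mathrm{nnz}+m+n)(\ell/\varepsilon)^{\mathcal O(1)}$ operations and stores $(m+n)(\ell/\varepsilon)^{\mathcal O(1)}$ numbers besides the input.*

**Proof**
Let $\tau:=\max\{10,(40/\varepsilon)^{1/3}\}$. For $\gamma\in[-1,1]$, apply Algorithm 4.1 to $G_j:=(\gamma I-B_j)/2$. It returns either $X$ with $\phi(X)\le\gamma+2\tau^{-3}$, or $u$ with $\lambda_{\min}(B(u))\ge\gamma-18\tau^{-3}$. Any $X$ serves for $\gamma=1$, and any $u$ for $\gamma=-1$. After $\lceil\log_2(4/\varepsilon)\rceil$ bisection steps, we have a pair with gap at most $\varepsilon/2+20\tau^{-3}\le\varepsilon$. We take $1/\vartheta:=20\,t_{\max}\lceil\log_2(4/\varepsilon)\rceil$.

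In each iteration, Step 1 takes one round and Step 3 takes $\mathcal O(\sqrt\tau\,\ell)$ rounds. Steps 4 and 5 take $\mathcal O(qd)=\mathcal O(\sqrt\tau\,\ell^2)$ rounds, since all probes and words are processed side by side. With $t_{\max}=\mathcal O(\tau^2\ell)$, the total is $\mathcal O(\tau^{5/2}\ell^4)$. The numbers $S$, $K$, $J$ and $\dim V$ are polynomial in $\ell/\varepsilon$.

The remaining work involves only the $m$ compressed matrices. The problem of Step 1 is a small generic model, which the scheme of [BB] solves in $m(\ell/\varepsilon)^{\mathcal O(1)}$ operations.

The vector $u_t$ is used only for drawing indices, and the total number $n_s$ of draws in a call is polynomial in $\ell/\varepsilon$. We replace $u_t$ by a point that minimizes $F_{V_t}$ to accuracy $(\vartheta/n_s)^2/2$. The penalty in $F_{V_t}$ is $(\ln m/\zeta)$-Lipschitz for the 1-norm, so composite mirror descent [DSST10] finds such a point in $m(\ell/\varepsilon)^{\mathcal O(1)}$ operations. By Pinsker's inequality, this point is within $\vartheta/n_s$ of $u_t$ in the 1-norm. The modified call can thus be coupled with the exact one, except with probability $\vartheta$. The total failure probability is below $1/3$. ■

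**Corollary 4.1** *In Problem (2.2), let a bound $\omega\ge\max_j\|B_j\|$ be known, and set $W:=\omega\|\bar y\|_1$. For $0<\delta<1/2$, a feasible point with relative accuracy $\delta$ can be found with probability at least $2/3$ in $\tilde{\mathcal O}((W/\delta)^{5/6})$ rounds. Their width is polynomial in $W/\delta$ and $\ln(mn)$.*

**Proof**
Apply Theorem 4.1 to the matrices $B_j/\omega$ with $\varepsilon:=\delta/W$. Then $\phi(X)\le\phi^*+\delta/\|\bar y\|_1\le(1+\delta)\phi^*$, and Subsection 2.1 provides the feasible point. ■

A round with the $B_j$ consists of one round with the $A_j$ and triangular solves with $L$, so the $B_j$ need not be formed.

## 5 A matching lower bound

The parameters of Sections 3 and 4 are no longer in use. We study $\psi^*:=\min_{u\in\Delta_m}\lambda_{\max}(G(u))$ for matrices with $\|G_j\|\le4$. The choice $B_j:=-G_j/4$ gives a normalized generic model with $\phi^*=-\psi^*/4$.

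Fix an integer $D\ge2$ and a width $k$. With a large absolute constant $C_1$, set
$$T:=D^4,\quad g:=D^{-2},\quad\nu:=\frac{D^{-6}}{20},\quad R:=TD,\quad\vartheta:=\frac1{100T},$$
$$m:=\lceil C_1D^{20}\ln n\rceil,\quad p:=Rk(m+1),\quad M:=p^4.$$
Note that $p\ge1/\vartheta$. Throughout the section, we assume that $n\ge p^{C_2}$ for a sufficiently large absolute constant $C_2$.

### 5.1 The instances

For $1\le i\le T$, let $\mathcal D_i$ be a list of $M$ independent uniform vectors of $\{\pm1\}^m$. Let $\mathcal D_0$ consist of $M$ copies of $g\mathbf 1$, and $\mathcal D_{T+1}$ of $M$ copies of $0$. The *path* consists of independent uniform entries $v_i$ of the lists $\mathcal D_i$. Its *links* are
$$c_i:=v_{i-1}-v_i,\qquad i=1,\dots,T+1.$$

We assign a *type* $c\in\mathbb R^m$ to each of the $n$ coordinates. Let $\Lambda_j$ be the diagonal matrix formed by the $j$-th entries of the types. There are three kinds of *background types*, counted with repetition:

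- The zero vector.
- The *wall*. For each $2\le i\le T+1$, it contains $M$ fresh independent vectors with the unconditional law of $c_i$.
- The *decoys* $v-v'-\kappa\mathbf 1$, for $2\le i\le T+1$, $v\in\mathcal D_{i-1}$, $v'\in\mathcal D_i$ and $\kappa\in\mathcal K$. Here $\mathcal K$ consists of the $D+1$ extremal points of the Chebyshev polynomial of degree $D$ on $[g,1]$.

The wall will hide a link as long as its endpoints are unknown. The decoys will hide it for $D$ more rounds.

Let $b:=1+TM+TM^2(D+1)$ be the number of background types. Each receives a block of $n_0:=\lfloor(n-T-1)/b\rfloor$ coordinates, so that $n\le2bn_0$. We reserve $T+1$ further coordinates. In *world $i$*, where $0\le i\le T+1$, the first $i$ reserved coordinates have types $c_1,\dots,c_i$. All remaining coordinates have type zero. Every type satisfies $\|c\|_\infty\le3$. Finally,
$$G_j:=Q\Lambda_jQ^T+\sigma W_j,\qquad\sigma:=\nu/\sqrt n,$$
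where $Q$ is a Haar orthogonal matrix and the $W_j$ are GOE matrices, all independent.

**Lemma 5.1** *With probability at least $0.99$, we have $\|G_j\|\le4$ for all $j$, $\psi^*\le5\nu$ in world $T$, and $\psi^*\ge7\nu$ in world $T+1$.*

**Proof**
By (F3), we may assume that $\|\sigma W_j\|\le3\nu$ for all $j$. This gives the norm bound. Moreover, $\lambda_{\max}(G(u))$ is then within $3\nu$ of the largest value of $c^Tu$ over the types present.

The $T+1$ links sum to $g\mathbf 1$. So for every $u\in\Delta_m$, some link has $c_i^Tu\ge g/(T+1)\ge10\nu$. This settles world $T+1$.

For world $T$, let $u^*\in\Delta_m$ be proportional to the vector with entries $w_j:=(1+g\sum_{i=1}^Tv_{i,j})^2\le4T$. We have $\mathbb Ew_j=2$ and $\mathbb E[w_jv_{i,j}]=2g$. For each of the other sign vectors $v$ used in the lists or the wall, $\mathbb E[w_jv_j]=0$. There are at most $3TM+1\le n$ such expectations.

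By Hoeffding's inequality and the choice of $m$, all the corresponding averages over $j$ are within $\nu$ of their expectations, with probability at least $0.995$. Then $|v_i^Tu^*-g|\le\nu$ for $0\le i\le T$, and $|v^Tu^*|\le\nu$ for the other sign vectors. Since $\kappa\ge g$, every type of world $T$ satisfies $c^Tu^*\le2\nu$. ■

### 5.2 Reduction to Gram matrices

A *Gram strategy* builds a matrix $\Gamma\in\mathbb R^{n\times p}$ column by column, according to
$$\Gamma_a=\xi_a+\sigma^{-1}\Lambda_{j(a)}\Gamma h_a. \tag{5.1}$$
The $\xi_a$ are independent standard Gaussian vectors, and the indices $j(a)$ are fixed. The columns are grouped in $R$ rounds. Each round has $k$ *free* columns, for which $h_a=0$, followed by $km$ *answer* columns.

For an answer column, $h_a\in\mathbb R^p$ is supported on the earlier rounds and on the free columns of the current round, and $\|\Gamma h_a\|\le1$. The vector $h_a$ is a function of a random seed and of the Gram matrix of the preceding columns. The *transcript* consists of the seed and the Gram matrix.

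**Lemma 5.2** *For each algorithm with $R$ rounds of width $k$, there are a Gram strategy and a function of its transcript with the following property. For all fixed $\Lambda_1,\dots,\Lambda_m$, this function has the same law as the output of the algorithm on $G_1,\dots,G_m$.*

**Proof**
By orthogonalization and padding, we may assume that the queried vectors $y_1,y_2,\dots$ are orthonormal.

We first remove the matrices $W_j$. Let $\Pi_s$ be the projector onto $\{y_1,\dots,y_{s-1}\}^\perp$. By symmetry of $G_j$, the vector $(I-\Pi_s)G_jy_s$ is known from earlier answers. Given $Q$ and these answers, the compressions of the $W_j$ to the range of $\Pi_s$ are independent GOE matrices. This follows by induction from orthogonal invariance, as in [SER18]. So $\Pi_sW_jy_s$ has the law of $\Pi_s\xi+\gamma y_s$, for fresh standard Gaussians $\xi\in\mathbb R^n$ and $\gamma\in\mathbb R$. The answer can therefore be simulated from $Q(\xi+\sigma^{-1}\Lambda_jQ^Ty_s)$, with $\gamma$ taken from the seed.

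Next, we reveal $Q$ gradually. At each time it is fixed on the span $E$ of the existing columns, and the simulator knows the images of these columns. Conditionally on the past, $Q$ is uniform among the orthogonal matrices with this restriction.

- For a query $y_s$, the preimage of its component in $QE$ is a known combination of columns. The preimage of its other component has a uniform direction in $E^\perp$. We realize this direction as the normalized component in $E^\perp$ of a new free column. Thus $Q^Ty_s=\Gamma h$, with $h$ computable from the transcript. If $y_s\in QE$, we treat the free column as in the next item.
- For an answer column, the Gram matrix gives its component in $E$ and the length of its component in $E^\perp$. The image of the latter has a uniform direction in $(QE)^\perp$, which we draw from the seed.

The $k$ queries of a round are chosen together, so their free columns can be drawn first. The simulator never uses the $\Lambda_j$. ■

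### 5.3 Amplification of a coordinate

Let $A(c)$ be the strictly lower triangular $p\times p$ matrix with rows $\sigma^{-1}c_{j(a)}h_a^T$, and put $P(c):=(I-A(c))^{-1}$. Consider a coordinate of type $c$. Its row $\rho\in\mathbb R^p$ of $\Gamma$ and its row $\xi\in\mathbb R^p$ of Gaussian entries satisfy, by (5.1),
$$\rho=\xi+A(c)\rho,\qquad\text{that is,}\qquad\rho=P(c)\xi.$$
The matrix $P(c)$ is defined for every $c$, whether or not this type is present. We write $P_t(c)$ for its leading block associated with the first $t$ rounds. This block is determined by $c$ and the transcript of those rounds.

Let $\Xi_c$ be the $n_0\times p$ matrix of Gaussian entries in the block of a background type $c$. Let $\mathcal E$ be the event that $\|\xi_a\|\le2\sqrt n$ for all $a$, and that $\Xi_c^T\Xi_c\succeq(n_0/4)I$ for all background types. By (F3) and Gaussian concentration, $\mathcal E$ has probability at least $1-\vartheta$. Set $H:=\sqrt{200pb}/\nu$.

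**Lemma 5.3** *On $\mathcal E$, the following holds in every world.*

*(a) $\|P(c)\|_F\le H$ for each background type, and $\|A(c)\|_F\le H$ whenever $\|c\|_\infty\le3$.*

*(b) If $2\le i\le T+1$, $t+D\le R$ and $\|P_t(c_i)\|_F\le H$, then $\|P_{t+D}(c_i)\|_F\le11H^3$.*

**Proof**
(a) By (5.1), each column of $\Gamma$ has norm at most $5\sqrt n/\nu$. The block of type $c$ equals $\Xi_cP(c)^T$. Hence $(n_0/4)\|P(c)\|_F^2\le25pn/\nu^2$, which gives the first bound. The zero block gives $1\ge\|\Xi_0h_a\|\ge\sqrt{n_0}\|h_a\|/2$. Therefore $\|A(c)\|_F^2\le36pn/(\nu^2n_0)\le H^2$.

(b) Let $A'(c)$ and $P'(c)=(I-A'(c))^{-1}$ be the diagonal blocks associated with rounds $t+1,\dots,t+D$. The supports of the $h_a$ force $A'(c)^{D+1}=0$. So $\kappa\mapsto P'(c_i-\kappa\mathbf 1)$ is a polynomial of degree at most $D$. For $\kappa\in\mathcal K$, the argument is a decoy, and the Frobenius norm is at most $H$ by (a).

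We interpolate at $\kappa=0$. The Lagrange coefficients alternate in sign, so their absolute values sum to the modulus at $0$ of the Chebyshev polynomial of $[g,1]$. This modulus is
$$\cosh\big(2D\operatorname{artanh}(1/D)\big)\le5.$$
Thus $\|P'(c_i)\|_F\le5H$. The off-diagonal block of $P_{t+D}(c_i)$ is $P'(c_i)A''P_t(c_i)$, where $A''$ is a block of $A(c_i)$. Its norm is at most $5H^3$. We conclude by adding the three blocks. ■

The next lemma holds for all choices of the coefficients at once, so it covers adaptive strategies.

**Lemma 5.4** *With probability at least $0.99$, the lists and the wall have the following property, for all $2\le i\le T+1$, all $t\le R$ and all vectors $h_a$ with the prescribed supports. If $\|P_t(c)\|_F\le H$ for every wall type $c$, then $\|P_t(v-v')\|_F>H$ for at most a fraction $\vartheta$ of the pairs $(v,v')\in\mathcal D_{i-1}\times\mathcal D_i$.*

**Proof**
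Fix $i$ and $t$. Split the $M^2$ pairs into $M$ perfect matchings by cyclic shifts, and fix one matching. Its $M$ differences and the $M$ wall vectors of index $i$ are $2M$ independent, identically distributed points.

For fixed $c$, the function $\|P_t(c)\|_F^2-H^2$ is a polynomial of degree at most $2p$ in the $p^2$ entries of the $h_a$. By (F4), as these entries vary, the condition $\|P_t(c)\|_F>H$ selects at most $(100M)^{p^2}$ subsets of the $2M$ points.

Pair each difference with one wall vector, and swap the members of each pair independently with probability $1/2$. This preserves the joint law. A given subset with more than $\vartheta M$ points avoids the wall side with probability at most $2^{-\vartheta M}\le2^{-p^3}$. A union bound gives a failure probability of at most $TRM(100M)^{p^2}2^{-p^3}\le0.01$. ■

### 5.4 Each link costs $D$ rounds

Fix lists and a wall with the property of Lemma 5.4. Consider the pair formed by the path and the transcript of the first $(i-1)D$ rounds. Let $d_i$ be the total variation distance between its laws in worlds $i-1$ and $i$. Clearly $d_1=0$.

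**Proposition 5.1** *For $2\le i\le T+1$, we have $d_i\le d_{i-1}+5\vartheta$.*

**Proof**
*The link is not amplified.* World $i-2$ involves the path only through $v_0,\dots,v_{i-2}$. In that world, the pair $(v_{i-1},v_i)$ is uniform and independent of the transcript. By Lemmas 5.3(a) and 5.4, the event $\|P_{(i-2)D}(c_i)\|_F>H$ has probability at most $2\vartheta$ there. In world $i-1$, it therefore has probability at most $d_{i-1}+2\vartheta$. By Lemma 5.3(b), the event
$$\mathcal F:=\big\{\mathcal E\text{ fails, or }\|P_{(i-1)D}(c_i)\|_F>11H^3\big\}$$
has probability at most $d_{i-1}+3\vartheta$ in world $i-1$.

*Comparing one column.* Worlds $i-1$ and $i$ differ only in the type of the $i$-th reserved coordinate. Let $Z$ be the submatrix of $\Gamma$ formed by this row and the zero block. We give both worlds the same path, the same seed, and the same Gaussian entries outside $Z$. As long as the Gram matrices of $Z$ agree, so do the vectors $h_a$, the other rows of $\Gamma$, and the transcripts.

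In world $i-1$, the column $Z_a$ is standard Gaussian. In world $i$, let $\rho$ be the reserved row and $\xi^*$ its Gaussian part. The column $Z_a$ is then a standard Gaussian shifted by $\mu_ae_*$. Here $e_*$ is the unit vector of the reserved coordinate, and $\mu_a:=(A(c_i)\rho)_a$ is determined by the past.

Put $\Theta:=11H^4p$. We call column $a$ *safe* if, in world $i$,
$$Z_{<a}^TZ_{<a}\succeq(n_0/4)I,\qquad\|\rho_{<a}\|\le\Theta,\qquad|\mu_a|\le\Theta.$$

The new entries of $Z^TZ$ are determined by the old ones and by two quantities. These are the coordinates of $Z_a$ in the Gram–Schmidt basis of the previous columns, and the squared norm of its residual. Given the past, they are independent. Let $f:=n_0+2-a\ge n_0/4$.

- In world $i-1$, their laws are $\mathcal N(0,I)$ and $\chi^2_f$.
- In world $i$, they are $\mathcal N(\mu_a\omega,I)$ and a noncentral $\chi^2_f$ with parameter at most $\mu_a^2$. Here $\omega$ lists the coordinates of $e_*$ in the same basis.

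For a safe column,
$$\|\omega\|^2=\rho_{<a}^T(Z_{<a}^TZ_{<a})^{-1}\rho_{<a}\le4\Theta^2/n_0.$$
The two normal laws are thus at distance at most $|\mu_a|\|\omega\|/2\le\Theta^2/\sqrt{n_0}$. The distance between $\chi^2_{f+2}$ and $\chi^2_f$ is $\frac12\mathbb E|\chi^2_f/f-1|\le f^{-1/2}$. A noncentral law with parameter $s$ is the mixture of the laws $\chi^2_{f+2j}$, with $j$ Poisson of mean $s/2$. So the two $\chi^2$ laws are at distance at most $\mu_a^2/(2\sqrt f)\le\Theta^2/\sqrt{n_0}$.

*The coupling.* At each column we couple the two quantities maximally, and we complete the column in each world by its conditional law. The probability that the first disagreement occurs at a safe column is at most $2p\Theta^2/\sqrt{n_0}$. This is at most $\vartheta$, because $b$ and $\Theta$ are bounded by fixed powers of $p$ and $C_2$ is large.

Suppose now that $\mathcal F$ does not occur in world $i-1$, and that $\|\xi^*\|\le p$. The latter fails with probability at most $1/p\le\vartheta$. If the worlds agree before a column $a$ of the first $(i-1)D$ rounds, they share $h_1,\dots,h_a$ and $Z_{<a}^TZ_{<a}$. Then $\|\rho_{<a}\|\le11H^3p$, and $|\mu_a|\le\Theta$ by Lemma 5.3(a). The bound on $Z_{<a}^TZ_{<a}$ follows from $\mathcal E$. So column $a$ is safe.

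Altogether, $d_i\le(d_{i-1}+3\vartheta)+\vartheta+\vartheta$. ■

### 5.5 The bound

**Theorem 5.1** *There are absolute constants $c_0,\varepsilon_0,C_0>0$ such that the following holds whenever*
$$\varepsilon\le\varepsilon_0,\qquad n\ge(k/\varepsilon)^{C_0},\qquad m\ge C_0\varepsilon^{-10/3}\ln n.$$
*Consider a randomized algorithm with rounds of width $k$. Assume that, on every normalized generic model of size $(m,n)$ and with probability at least $2/3$, it returns an estimate of $\phi^*$ with error at most $\varepsilon$. Then it needs at least $c_0\varepsilon^{-5/6}$ rounds in the worst case. The same is true if it returns instead some $X\in\Delta_n^M$ with $\phi(X)\le\phi^*+\varepsilon$.*

**Proof**
Let $D:=\lfloor(200\varepsilon)^{-1/6}\rfloor$, which is at least 2 for small $\varepsilon_0$. By repeating constraints, we may assume that $m$ has the value chosen at the start of this section. Suppose that the algorithm uses fewer than $R=D^5$ rounds.

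If it returns a matrix $X$, we draw $\lceil200m/\varepsilon^2\rceil$ vectors $x\sim\mathcal N(0,X)$ and spend one more round on them. Each $x^TB_jx$ has mean $\langle B_j,X\rangle_F$ and variance at most 2. By Chebyshev's inequality, we learn $\phi(X)$ within $\varepsilon$ with probability at least $0.99$.

In both cases we obtain, in $R$ rounds and with probability at least $0.65$, an estimate of $\psi^*$ with error at most $8\varepsilon<\nu$. Even with the enlarged width, $p$ is polynomial in $k/\varepsilon$ and $\ln n$. Thus $n\ge p^{C_2}$ when $C_0$ is large.

By Lemma 5.1, the estimate is below $6\nu$ with probability at least $0.64$ in world $T$, and at most $0.36$ in world $T+1$. However, by Lemmas 5.2 and 5.4 and Proposition 5.1, these two probabilities differ by at most $0.01+5T\vartheta=0.06$. This contradiction shows that at least $D^5\ge c_0\varepsilon^{-5/6}$ rounds are needed. ■

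Theorems 4.1 and 5.1 determine the number of rounds up to a factor $\mathcal O(\ell^4)$. This holds when $m\ge C_0\varepsilon^{-10/3}\ln n$, for every width between a fixed power of $\ell/\varepsilon$ and $\varepsilon n^{1/C_0}$.

The exponent in Corollary 4.1 is optimal as well. Take $C:=I$, $A_j:=B_j+2I$ and $\bar y:=e_1$ in (2.2), so that $W\le3$ and the optimal value is $1/(\phi^*+2)$. The objective value of a solution with relative accuracy $\delta\le1/2$ determines $\phi^*$ within $6\delta$. Under the size conditions of Theorem 5.1 with $\varepsilon=6\delta$, we thus need $\Omega(\delta^{-5/6})$ rounds even when $I\preceq A_j\preceq3I$.

## A Chebyshev approximation of the resolvent

**Proof of Lemma 3.1**
Let $\varphi$ be the increasing affine map from $[-\tau,1/8]$ onto $[-1,1]$. Let $\pi(x):=\mathsf T_d(\varphi(x))$, where $\mathsf T_d$ is the Chebyshev polynomial of degree $d\ge2$. The roots $x_1,\dots,x_d$ of $\pi$ lie in $[-\tau,1/8]$, and $|\pi|\le1$ on this interval. Define
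$$p_z(x):=\frac{1-\pi(x)/\pi(1/z)}{1-zx},\qquad p_0:=1.$$
This is a polynomial in $x$ of degree less than $d$.

The function $1/\pi(1/z)$ is a constant multiple of $z^d/\prod_a(1-zx_a)$. Moreover, $\operatorname{Re}(1-zx)\ge3/4$ for $z\in\mathcal H$ and $x\in[-\tau,1/8]$. This proves (b).

For $z\in\mathcal H\setminus\{0\}$, the point $w:=1/z$ satisfies $\operatorname{Re}w\ge0$ and $|w|\ge1/2$. Write $\varphi(w)=\cosh(\beta+i\theta)$ with $\beta\ge0$. Then
$$\cosh\beta=\frac{|w+\tau|+|w-1/8|}{\tau+1/8}\ge\frac{\tau+3/8}{\tau+1/8}\ge1+\frac1{5\tau}.$$
Hence $\beta\ge1/(2\sqrt\tau)$, and $|\pi(w)|\ge\sinh(d/(2\sqrt\tau))$. This is at least $1/\eta$ for some $d=\mathcal O(\sqrt\tau\ln(1/\eta))$, which proves (a).

Finally, let $w=1/(is)$ with $0<|s|\le1$. For each root, we have both $|w-x_a|\ge|i-x_a|$ and $|w-x_a|\ge|i-x_a|/(2\tau|s|)$. We use the second bound for two roots and the first bound for the others:
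$$|\pi(w)|\ge\frac{|\pi(i)|}{4\tau^2s^2}\ge\frac1{4\tau^2\eta s^2}.$$
Since $|1-isx|\ge1$ and $4\tau^2\eta\le1/N$, we obtain (c). ■
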